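# The optimal rate of heteroscedasticity tests for high-frequency data with jumps and microstructure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest departure from constant volatility that can be detected from $n$ noisy high-frequency prices. The model allows a semimartingale volatility with leverage, price jumps of finite variation, and conditionally independent noise with an unknown time-varying law. The minimax separation rate in $L^2$ is $n^{-5/28}$, with no logarithmic factor. For noise of size $\eta\in[n^{-1/2},1]$ it is $\max\{n^{-1/3},(\eta^2/n)^{5/28}\}$. The familiar rule that noise replaces $n$ by $\sqrt n$ would give $n^{-1/6}$, and it therefore fails. The optimal test is asymptotically standard normal under the null. It correlates past volatility estimates from an unusually short pre-averaging window with later estimates from the usual window. Non-overlapping pre-averaged returns from the usual window alone, or from any one shorter window, cannot attain the optimal rate.

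## 1. Introduction

Log-prices are commonly modeled as semimartingales, and one of the first questions about such a model is whether its volatility changes during the observation period. Tests for diffusions were given by Dette and von Lieres und Wilkau (2003) and Dette and Podolskij (2008). Vetter and Dette (2012) allowed for microstructure noise, and Christensen, Hounyo and Podolskij (2018) for both noise and jumps. Liu, Liu and Zhang (2020), the starting point of this paper, compare spot and integrated volatility estimators. Their statistics estimate

$$
D^2=\int_0^1\Big(\sigma_t^2-\int_0^1\sigma_s^2\,ds\Big)^2dt, \tag{1}
$$

and their tests are consistent when $D>0$ is fixed. We ask how small $D$ can be before detection becomes impossible, and which test reaches that limit.

For deterministic volatility much is known. Brutsche and Riepl (2026) find the sharp detection boundary in supremum norm without noise, and they name stochastic volatility as a direction that needs a new formulation. Under Gaussian noise, the equivalence theorem of Reiß (2011) leads to classical signal detection (Ingster and Suslina, 2003), where the $L^2$ rate for Lipschitz volatility is $n^{-1/5}$. Change-point alternatives are treated by Bibinger, Jirak and Vetter (2017) and Bibinger and Madensoy (2019).

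A stochastic volatility can react to the errors made in estimating it, so these reductions do not apply. The closest work that handles this dependence is Bull (2017). Under noise his test detects semimartingale alternatives of size $n^{-1/8}\sqrt{\log n}$ in supremum norm, and hence of that size in $L^2$. We know of no better uniform guarantee in the literature. The statistic of Christensen, Hounyo and Podolskij (2018) estimates a multiple of $D^2$ at rate $n^{-1/4}$, which also corresponds to $D\asymp n^{-1/8}$.

Work on noisy data is guided by a square-root rule: $n$ noisy prices are worth $\sqrt n$ clean ones, obtained by pre-averaging over windows of about $\sqrt n$ observations. The rule gives the right rates in the problems of Gloter and Jacod (2001), Munk and Schmidt-Hieber (2010) and Reiß (2011), and it underlies Bull's treatment of noise.

We show that the rule fails for the heteroscedasticity test. When the noise has the size of a single return, the optimal rate is $n^{-1/3}$. When the noise has fixed size, the optimal rate is $n^{-5/28}$, which is faster than $n^{-1/6}$.

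The reason is as follows. A volatility process can conceal its fluctuations by reacting to past efficient returns. In the standard noise model, however, it cannot react to the noise. With a window shorter than $\sqrt n$, a local volatility estimate is less precise, but less of its error comes from the efficient price. Such an estimate is harder to deceive. The exponent $5/28$ balances these two effects.

Our test uses pre-averaging (Podolskij and Vetter, 2009; Jacod et al., 2009) and a variant of the truncation of Mancini (2009). Two time scales also appear in Zhang, Mykland and Aït-Sahalia (2005), where the fast scale estimates the noise. Here both scales estimate the volatility. Our lower bound combines Ingster's random signs with the subtraction of a filter. The latter idea comes from the innovation theorem (Fujisaki, Kallianpur and Kunita, 1972) and is related to the mimicking theorem of Gyöngy (1986).

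Section 2 gives the model, the test and the lower bounds. Section 3 concludes. All proofs are in the Appendix.

## 2. Theoretical results

### 2.1 Model and hypotheses

On a filtered probability space satisfying the usual conditions, let

$$
X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dB_s+\sum_{s\le t}\Delta X_s,\qquad t\in[0,1],
$$

where $B$ is a Brownian motion and $b,\sigma$ are progressively measurable. Write $c=\sigma^2$ and $\mathcal F=\mathcal F_1$. On an extension of this space we observe

$$
Z_i=X_{i/n}+\epsilon_i,\qquad i=0,\dots,n.
$$

Fix a constant $A\ge2$ and a noise level $\eta=\eta_n\in[n^{-1/2},1]$. The usual case is $\eta=1$.

**Assumption 1.** We have $|b|\le A$, and for all $s<t$,
$$E\Big[\sum_{s<u\le t}(|\Delta X_u|\wedge1)\,\Big|\,\mathcal F_s\Big]\le A(t-s).$$

**Assumption 2.** We have $0\le c\le A$ and $c_t=c_0+\int_0^t\beta_s\,ds+M_t$. Here $|\beta|\le A$, and $M$ is a square-integrable martingale with $\langle M\rangle_t-\langle M\rangle_s\le A(t-s)$.

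**Assumption 3.** Given $\mathcal F$, the $\epsilon_i$ are independent, and the conditional law of $\epsilon_i$ is $\mathcal F_{i/n}$-measurable. Moreover,
$$E[\epsilon_i|\mathcal F]=0,\qquad E[\epsilon_i^2|\mathcal F]\ge\eta^2/A,\qquad E[\epsilon_i^8|\mathcal F]\le(A\eta)^8 .$$

The volatility may jump and may depend on the price in any way. Assumption 3 is the noise model of Jacod et al. (2009), also used by Liu, Liu and Zhang (2020), with a lower bound on the noise variance. That variance needs no regularity in time.

Let $\mathcal P_n$ be the class of all models satisfying Assumptions 1–3. The null hypothesis is the event $\Omega^c=\{D=0\}$, and the alternative is $\Omega^v=\{D>0\}$. The error of a possibly randomized test $\psi$ at separation $r$ is

$$
\mathcal E_n(\psi,r)=\sup_{P\in\mathcal P_n}P(\psi=1,\,D=0)+\sup_{P\in\mathcal P_n}P(\psi=0,\,D\ge r).
$$

Let $N=\sqrt n/\eta$ be the effective sample size, and put

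$$
\rho_n=\max\{n^{-1/3},\,N^{-5/14}\}=\max\{n^{-1/3},\,(\eta^2/n)^{5/28}\}. \tag{2}
$$

The two terms agree at $\eta=n^{-13/30}$.

### 2.2 A test with two pre-averaging windows

If $\eta<n^{-13/30}$, first add independent centered Gaussian noise with standard deviation $n^{-13/30}$ to the data, and replace $\eta$ by this value. This leaves $\rho_n$ unchanged, and the assumptions hold with $A+2$ in place of $A$. Then set

$$
d=\lfloor N^{1/14}\rfloor,\qquad q=\lfloor n/(Nd)\rfloor\ge1,\qquad p=dq. \tag{3}
$$

Thus $p\asymp\eta\sqrt n$ is the usual window, and $q$ is shorter by the factor $d$. For $\eta=1$ we have $q\asymp n^{13/28}$.

For a starting index $i$ and a window $l\in\{p,q\}$, let $\bar Z^{(s)}$ be the mean of $Z_{i+(s-1)l+1},\dots,Z_{i+sl}$, for $s=1,\dots,4$. With $[x]_u=\max\{-u,\min\{x,u\}\}$, define

$$
Y(i,l)=\frac nl\,\big[\bar Z^{(4)}-\bar Z^{(1)}\big]_{u_l}\,\big[\bar Z^{(3)}-\bar Z^{(2)}\big]_{u_l},\qquad u_l=d^{5/4}\eta\, l^{-1/2}.
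$$

The two factors involve disjoint noise variables, so no correction for the noise variance is needed.

Divide the sample into $m=\lfloor n/(4p)\rfloor$ cells. For $j=0,\dots,m-1$, form two estimates of the volatility in cell $j$, together with a global estimate:

$$
\xi_j=Y(4pj,p),\qquad \zeta_j=\frac1d\sum_{s=0}^{d-1}Y(4pj+4qs,q),\qquad \hat c=\frac1m\sum_j\xi_j .
$$

Group the cells into consecutive blocks $I$ with $d^9\le|I|\le2d^9$. With the convention $0/0=0$, the test statistic is

$$
\mathcal T_n=\frac{\sum_I|I|^{-1}\sum_{i<j\in I}(\zeta_i-\hat c)(\xi_j-\hat c)}{\big(\sum_I|I|^{-2}\sum_{i<j\in I}(\zeta_i-\hat c)^2(\xi_j-\hat c)^2\big)^{1/2}}, \tag{4}
$$

where both $i$ and $j$ range over $I$. The order matters: the short window is always used in the earlier cell.

**Theorem 1.** *Let $\alpha\in(0,1)$, and let $\Phi$ and $z_{1-\alpha}$ be the standard normal distribution function and quantile.*

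1. *As $n\to\infty$,*
$$\sup_{P\in\mathcal P_n}\sup_{x\in\mathbb R}\big|P(\mathcal T_n\le x,\ \Omega^c)-\Phi(x)P(\Omega^c)\big|\to0 .$$
2. *We have*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}P(\mathcal T_n\le z_{1-\alpha},\ D\ge K\rho_n)=0 .$$
3. *For a fixed price model, $P(\mathcal T_n>z_{1-\alpha}\mid\Omega^c)\to\alpha$ and $P(\mathcal T_n>z_{1-\alpha}\mid\Omega^v)\to1$, whenever the conditioning event has positive probability.*

To see where the exponent comes from, regard $d$ and the duration $h$ of a block as free. Suitably scaled, the numerator of (4) captures a fixed share of $D^2$ when $h\lesssim D$. It has two main errors:

- Sampling error has order $d^{3/2}/(Nh^{1/2})$, which grows with $d$.
- Reaction of the volatility to the error in $\zeta_i$ contributes at most the order $D(Ndh)^{-1/2}$, which decreases with $d$. Only the part of that error due to the efficient price counts here.

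Taking $h\asymp D$, detection requires $D^5\gg d^3/N^2$ and $D^3\gg1/(Nd)$. The choice $d=1$ gives $N^{-1/3}$. The best choice is $d\asymp N^{1/14}$, which gives $N^{-5/14}$.

### 2.3 Optimality

No test improves on this rate.

**Theorem 2.** *With the infimum taken over all tests based on $Z_0,\dots,Z_n$,*
$$\lim_{\kappa\downarrow0}\liminf_{n\to\infty}\inf_\psi\mathcal E_n(\psi,\kappa\rho_n)=1 .$$
*This remains true if $X$ and $c$ are required to be continuous and the noise is known to be i.i.d. $N(0,\eta^2)$ and independent of $\mathcal F$.*

Theorems 1 and 2 show that $\rho_n$ is the minimax separation rate. In particular, the jumps and the unknown noise law cost nothing in rate. In terms of the effective sample size, the rate is $N^{-1/3}$ at $\eta=n^{-1/2}$ and $N^{-5/14}$ for $\eta\ge n^{-13/30}$. So the difficulty of the problem is not a function of $N$ alone.

**Remark 1.** Liu, Liu and Zhang (2020) also ask for a test of constant covariance among several assets. For a fixed number of synchronously observed assets, apply (4) to each price and to each sum of two prices, with a Bonferroni correction. Suppose these series satisfy Assumptions 1–3. By polarization, the $L^2$ distance of the covariance matrix from constancy is at most a constant times the largest of their values of $D$. The combined test therefore has rate $\rho_n$. Adding independent Brownian coordinates to the models of Theorem 2 shows that this is optimal.

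### 2.4 Tests with one pre-averaging window

Let $g\not\equiv0$ be continuous on $[0,1]$ with $g(0)=g(1)=0$. The non-overlapping pre-averaged returns with window $p_n$ are

$$
\overline Z_j=\sum_{i=1}^{p_n}g(i/p_n)\,(Z_{jp_n+i}-Z_{jp_n+i-1}),\qquad 0\le j<\lfloor n/p_n\rfloor . \tag{5}
$$

**Theorem 3.** *Let $\eta=1$, $p_n\to\infty$ and $p_n\le n^{3/5}$. Put $r_n=\max\{(p_n/n)^{1/3},\,n^{-4/23}\}$. With the infimum taken over all tests that depend on the data only through (5),*
$$\lim_{\kappa\downarrow0}\liminf_{n\to\infty}\inf_\psi\mathcal E_n(\psi,\kappa r_n)=1 .$$

Since $4/23<5/28$, every such test is suboptimal by a power of $n$. For $p_n\gtrsim\sqrt n$, which covers the noise-robust test of Liu, Liu and Zhang (2020), no such test improves on $n^{-1/6}$. The loss occurs when the data are reduced to (5), whatever is computed afterwards.

## 3. Conclusion

In the standard semimartingale model with noise, the $L^2$ detection boundary for heteroscedasticity has order $n^{-5/28}$. An explicit studentized statistic attains it. The boundary lies strictly between the rate $n^{-1/5}$ for deterministic Lipschitz volatility and the rate $n^{-1/6}$ suggested by the square-root rule. Frequencies at which noise dominates the returns thus carry information that changes the optimal rate.

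These results concern rates. The ratio $d$ of the two windows grows slowly, and we make no claim about finite-sample gains. Exact constants and rough volatility are not treated here.

## Appendix

Throughout, $n$ is large. The constant $C$ may change from line to line and depends only on $A$ (and on $g$ for Theorem 3). The symbols $O_p$ and $o_p$ are uniform over $\mathcal P_n$, and $\|\cdot\|_r$ is the $L^r(P)$ norm.

For a deterministic partition $\pi$ of $[0,1]$ into intervals, let $V(\pi)$ be the squared $L^2$ distance from $c$ to the functions that are constant on each interval. Clearly $V(\pi)\le D^2$.

**Lemma 1.** *If $\pi$ has mesh at most $h\le1/48$, then $V(\pi)\le D^2/4+O_p(h^2)$, uniformly in $\pi$ and $h$.*

**Proof.** We use the recursive residuals of Brown, Durbin and Evans (1975). On an interval $(s,s+\ell]$ of $\pi$, put

$$
G_t=c_t-\frac1{t-s}\int_s^tc_u\,du,\qquad \chi_\pi(t)=(t-s)\Big(1-\frac{t-s}\ell\Big).
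$$

The derivative in $t$ of $\min_\theta\int_s^t(c_u-\theta)^2du$ is $G_t^2$ almost everywhere, so $V(\pi)=\int_0^1G_t^2\,dt$. Also $(t-s)G_t=\int_s^t(u-s)\,dc_u$. Apply Itô's formula to the square of this process and integrate against $(t-s)^{-2}dt$. Summing over the intervals gives

$$
V(\pi)=\int_0^1\chi_\pi\,d[M]+2\int_0^1\chi_\pi G\beta\,dt+H_1,\qquad H=2\int\chi_\pi G_-\,dM .
$$

Since $\chi_\pi\le h/4$, the middle term has absolute value at most $V(\pi)/4+Ch^2$, and $\langle H\rangle_1\le Ah^2V(\pi)/4$.

The bracket $\langle H\rangle$ is continuous. Stopping and Chebyshev's inequality give, for $x,y>0$, a bound of Dubins–Savage type:

$$
P(|H_1|>x\langle H\rangle_1+y)\le\sum_{k\ge0}P\big(|H_1|>2^{k-1}y,\ \langle H\rangle_1\le2^ky/x\big)\le\frac8{xy}.
$$

With $x=1/(Ah^2)$ we get $|H_1|\le V(\pi)/4+O_p(h^2)$. Hence, for any partition of mesh at most $h$,

$$
\Big|V(\pi)-\int_0^1\chi_\pi\,d[M]\Big|\le\tfrac12V(\pi)+O_p(h^2). \tag{6}
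$$

Let $h'=24h$. Let $\pi_1$ and $\pi_2$ have their interior endpoints at the even and at the odd multiples of $h'/2$, respectively. Each function $\chi_{\pi_i}$ is at least half the distance to the nearest endpoint of $\pi_i$. So $\chi_{\pi_1}+\chi_{\pi_2}\ge h'/4$ on $[h',1-h']$. Outside this interval, $[M]$ increases by $O_p(h)$. Applying (6) to $\pi_1$ and $\pi_2$ therefore gives

$$[M]_1\le12D^2/h'+O_p(h).$$

Applying (6) to $\pi$ now gives $V(\pi)\le(h/2)[M]_1+O_p(h^2)\le D^2/4+O_p(h^2)$. $\square$

For Lemma 2 and Theorem 1 we may assume $\eta\ge n^{-13/30}$. Put $\rho=d^{-5}$, $\delta=d^{-21/4}$ and $\omega_l=n\eta^2/l^2$. By (3),

$$
m\asymp\frac np\asymp d^{14},\quad \frac nq\asymp d^{15},\quad \omega_p\asymp1,\quad\omega_q\asymp d^2,\quad u_p\le u_q\asymp\delta,\quad \rho_n\asymp\rho . \tag{7}
$$

The number of blocks has order $d^5$, and $\delta=o(\rho)$.

Let $\mathcal G_t=\mathcal F_t\vee\sigma(\epsilon_i:i\le nt)$. Consider an integrable variable determined by $\mathcal F$ and $(\epsilon_i)_{i>nt}$. By Assumption 3, its conditional expectations given $\mathcal G_t$ and given $\mathcal F_t$ coincide. In particular, they are $\mathcal F$-measurable.

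**Lemma 2.** *Let $l\in\{p,q\}$ and $t=i/n$. Then $Y(i,l)=Y^c+Y^\epsilon+R$. All three terms are determined by $\mathcal F_{(i+4l)/n}$ and $\epsilon_{i+1},\dots,\epsilon_{i+4l}$, and they have the following properties.*

1. *$Y^c$ is $\mathcal F$-measurable, $|E[Y^c|\mathcal G_t]-c_t|\le Cl/n$, and $E[(Y^c)^4|\mathcal G_t]\le C$.*
2. *$E[Y^\epsilon|\mathcal F]=0$ and $E[(Y^\epsilon)^4|\mathcal G_t]\le C\omega_l^4$. Moreover,*
$$\omega_l^2/C\le E[(Y^\epsilon)^2|\mathcal F]\le C(\omega_l^2+\omega_l\Xi),$$
*where $\Xi\ge0$ has bounded moments of every order.*
3. *$E[|R|\,|\mathcal G_t]\le C\delta$ and $E[R^2|\mathcal G_t]\le Cd^{-3/4}$.*

**Proof.** Write $\bar Z^{(4)}-\bar Z^{(1)}=U_c+U_\epsilon+U_J$. The three terms are due to $\int\sigma\,dB$, to the noise, and to the drift and jumps. Likewise write $\bar Z^{(3)}-\bar Z^{(2)}=U_c'+U_\epsilon'+U_J'$. Set

$$
Y^c=\frac nlU_cU_c',\qquad Y^\epsilon=\frac nl(U_cU_\epsilon'+U_\epsilon U_c'+U_\epsilon U_\epsilon'),\qquad \Xi=\frac nl\big(U_c^2+(U_c')^2\big).
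$$

**(1)** We have $U_c=\int g_1\sigma\,dB$ and $U_c'=\int g_2\sigma\,dB$, for deterministic weights with values in $[0,1]$ and support in $[t,t+4l/n]$. Furthermore $g_1g_2=g_2$ and $\int g_2=l/n$. The claims follow from Itô's isometry, Assumption 2 and the Burkholder–Davis–Gundy (BDG) inequality. So do the moment bounds for $\Xi$.

**(2)** Given $\mathcal F$, the variables $U_\epsilon$ and $U_\epsilon'$ are independent and centered. Their variances have exact order $\eta^2/l$, and their eighth moments are at most $C(\eta^2/l)^4$. The three summands of $Y^\epsilon$ are conditionally orthogonal. Together with $\omega_l\ge1$, this gives the claims.

**(3)** Let $\nu$ be the total variation of the drift and jump part of $X$ on $(t,t+4l/n]$. Then $|U_J|,|U_J'|\le\nu$, and Assumption 1 gives $E[\nu\wedge1|\mathcal G_t]\le Cl/n$. Let $W=\max\{|U_c+U_\epsilon|,|U_c'+U_\epsilon'|\}$, so that $E[W^8|\mathcal G_t]\le C(\eta^2/l)^4$. Since $[\cdot]_u$ is 1-Lipschitz and bounded by $u$,

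$$
|R|\le C\frac nl\Big\{u_l(\nu\wedge u_l)+W^2\mathbf 1_{\{W>u_l\}}\Big\}.
$$

It follows that

$$
E[|R|\,|\mathcal G_t]\le C(u_l+\omega_ld^{-15/2}),\qquad E[R^2|\mathcal G_t]\le C\Big(\frac nlu_l^3+\omega_l^2d^{-5}\Big).
$$

Now use (7). $\square$

**Proof of Theorem 1.** We first derive an expansion that holds under both hypotheses.

For sequences indexed by cells, let $\|x\|^2=m^{-1}\sum_jx_j^2$. For $j\in I$, let $(Lx)_j=|I|^{-1}\sum_{i\in I,\,i<j}x_i$. Both $L$ and its adjoint $L^*$ are contractions. Define

$$
Q(x,y)=\frac2m\sum_j(Lx)_jy_j,\qquad \Lambda(x,y)^2=\frac4{m^2}\sum_I|I|^{-2}\sum_{i<j\in I}x_i^2y_j^2 .
$$

Then $\mathcal T_n=\hat Q/\hat\Lambda$, where $\hat Q$ and $\hat\Lambda$ are the values at $(\zeta-\hat c,\ \xi-\hat c)$.

Put $t_j=4pj/n$ and $c_j=c_{t_j}$. Decompose

$$
\xi_j=c_j+r_j+e_j,\qquad \zeta_j=c_j+r_j'+a_j+w_j,
$$

with the following terms.

- $e_j=\xi_j-E[\xi_j|\mathcal G_{t_j}]$. We write $e_j^0$ for the same expression with $Y^c+Y^\epsilon$ in place of $\xi_j$.
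- $w_j$ is the average of $Y^\epsilon$ over the $d$ short windows of cell $j$.
- $a_j$ is the corresponding average of $Y^c+R-E[Y^c+R|\mathcal G_t]$, where $t$ is the start of each short window.
- $r_j$ and $r_j'$ are the remainders.

All these variables are $\mathcal G_{t_{j+1}}$-measurable, and $r_j$ is also $\mathcal F$-measurable. The sequences $e,e^0,a,w$ are martingale differences. Lemma 2 and Burkholder's inequality give

$$
|r_j|+\|r_j'\|_2\le C\delta,\qquad \|a_j\|_2^2\le C/d,\qquad \|w_j\|_4^2\le Cd^3,
$$

$$
E[(e_j^0)^4|\mathcal G_{t_j}]\le C,\qquad E[(e_j-e_j^0)^2|\mathcal G_{t_j}]\le Cd^{-3/4}.
$$

For $r_j'$ we also used $\|c_t-c_j\|_2\le Cd^{-7}$ within a cell. Consequently,

$$E\|La\|^2\le Cd^{-10},\qquad E\|Lw\|^2\le Cd^{-6}.$$

Given $\mathcal F$, the pairs $(w_j,e_j^0)$ are independent over $j$, and $w_j$ is centered. Put $v_j=E[w_j^2|\mathcal F]$. By Lemma 2(2),

$$
v_j\ge d^3/C,\qquad E[(e_j^0)^2|\mathcal F]\ge1/C,\qquad \max_jv_j=O_p(d^3). \tag{8}
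$$

The last bound holds because the maximum of the $O(d^{15})$ variables $\Xi$ is $o_p(d^2)$.

We use three estimates.

- (a) Always, $|Q(x,y)|\le2\|Lx\|\,\|y\|$.
- (b) Suppose $x_j$ is $\mathcal G_{t_{j+1}}$-measurable and $y$ is a martingale difference sequence with conditional variances at most $\tau^2$. Then $EQ(x,y)^2\le4\tau^2E\|Lx\|^2/m$.
- (c) If $y$ is $\mathcal F$-measurable, then $Q(w,y)=O_p(d^{-11/2})\|y\|$.

For (c), note that given $\mathcal F$ the sum $Q(w,y)=(2/m)\sum_iw_i(L^*y)_i$ is centered, with variance at most $4\|y\|^2\max_iv_i/m$. This is the key use of the fact that volatility cannot react to noise.

Let $\bar c=m^{-1}\sum_jc_j$ and $f_j=c_j-\bar c$. Then $z=\hat c-\bar c=O_p(\delta)$. With $x=r'+a-z$ and $y=r-z$,

$$
\zeta-\hat c=f+x+w,\qquad\xi-\hat c=f+y+e,\qquad\|Lx\|=O_p(\rho),\quad\|y\|=O_p(\delta).
$$

When applying (b) and (c), we take the scalar $z$ out of $Q$ and apply them to the constant sequence $1$. This gives

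$$
Q(x,f)+Q(f,y)+Q(w,f)=O_p(\rho)\|f\|,\qquad Q(x,y)+Q(w,y)=O_p(\rho\delta),
$$

$$
Q(x,e)=O_p(d^{-7}\rho),\qquad Q(w,e-e^0)=O_p(d^{-3/8}\rho^2),\qquad Q(w,e^0)=O_p(\rho^2).
$$

Therefore

$$
\hat Q=Q(f,f)+Q(f,e)+Q(w,e^0)+O_p(\rho)\|f\|+o_p(\rho^2). \tag{9}
$$

Next, $\Lambda$ is a seminorm in each argument. Suppose $x_j'$ is $\mathcal G_{t_{j+1}}$-measurable with $\|x_j'\|_2\le\tau_1$, and $E[(y_j')^2|\mathcal G_{t_j}]\le\tau_2^2$. Then $E\Lambda(x',y')^2\le Cd^{-23}\tau_1^2\tau_2^2$. We apply this term by term and recall that $f=0$ on $\Omega^c$. The result is

$$
\hat\Lambda=O_p(\rho^2),\qquad\text{and}\qquad\hat\Lambda=\Lambda(w,e^0)+o_p(\rho^2)\ \text{ on }\Omega^c. \tag{10}
$$

**(1)** Write $Q(w,e^0)=\sum_IQ_I$, where $Q_I=(2/m)\sum_{j\in I}(Lw)_je_j^0$. Given $\mathcal F$, the $Q_I$ are independent and centered. Two applications of Burkholder's inequality give $\|Q_I\|_4^2\le Cd^3/m^2$. Hence

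$$
\sum_IEQ_I^4\le Cd^{-45}=o(\rho^8). \tag{11}
$$

Let $s_n^2=\sum_IE[Q_I^2|\mathcal F]$ and $\bar e_j=E[e_j^0|\mathcal F]$. For $i<j$ and $i'<j'$, the product $w_ie_j^0w_{i'}e_{j'}^0$ has conditional mean zero unless $i=i'$. Thus

$$
s_n^2=E[\Lambda(w,e^0)^2|\mathcal F]+\frac8{m^2}\sum_I|I|^{-2}\sum_{i<j<j'\in I}v_i\bar e_j\bar e_{j'} .
$$

By (8), the first term is at least $\rho^4/C$.

The $\bar e_j$ are martingale differences with bounded conditional variances. The variable $v_i$ is $\mathcal F_{t_{i+1}}$-measurable with $\|v_i\|_2\le Cd^3$. Using orthogonality first in $j'$ and then in $j$, the second term has $L^2$ norm at most

$$Cm^{-2}d^{-18}\cdot m^{1/2}\cdot d^{9/2}\cdot d^{12}\le Cd^{-45/2}=o(\rho^4).$$

Also, $\Lambda(w,e^0)^2$ is a sum of $O(d^5)$ conditionally independent terms, each with $L^2$ norm at most $Cd^3/m^2$. So it differs from its conditional mean by $O_p(d^{-45/2})$.

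It follows that $1/s_n=O_p(\rho^{-2})$ and $\Lambda(w,e^0)/s_n=1+o_p(1)$. The Berry–Esseen inequality given $\mathcal F$, the Cauchy–Schwarz inequality and (11) yield

$$
\sup_u\big|P(Q(w,e^0)\le us_n\,|\,\mathcal F)-\Phi(u)\big|\le Cs_n^{-2}\Big(\sum_IE[Q_I^4|\mathcal F]\Big)^{1/2}=o_p(1).
$$

By (9) and (10), $\mathcal T_n=Q(w,e^0)/s_n+o_p(1)$ on $\Omega^c$. Since $\Omega^c\in\mathcal F$, part 1 follows.

**(2)** The term $Q(f,e)$ needs care because $\bar c$ is not adapted. Fix $\theta\in[0,A]$. The sequence $H_j=(L(c-\theta))_j$ is predictable and bounded by $A$. By truncation, $|e_j|\le Cd^{5/2}$.

Take $\lambda=d^{-3}$, so that $|\lambda H_je_j|\le1$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$,

$$E\exp\Big(\pm\lambda\sum_jH_je_j-C\lambda^2\sum_jH_j^2\Big)\le1.$$

Hence, with probability at least $1-2\exp(-d^{1/2})$,

$$
|Q(c-\theta,e)|\le Cd^{-3}\|c-\theta\|^2+Cd^{-21/2}.
$$

Take a union bound over a grid of values $\theta$ with spacing $d^{-14}$, and choose the grid point nearest to $\bar c$. Replacing this point by $\bar c$ changes $Q$ by at most $Cd^{-23/2}$. Thus

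$$
|Q(f,e)|\le Cd^{-3}\|f\|^2+o_p(\rho^2). \tag{12}
$$

Let $\Pi f$ be the sequence of block averages of $f$. Let $\pi$ consist of the time intervals of the blocks and the remaining interval $[t_m,1]$. Its mesh is $O(\rho)$. Since $\|c_t-c_j\|_2\le Cd^{-7}$ within a cell and $1-t_m\le Cd^{-14}$, Lemma 1 gives

$$
\|f\|=D+O_p(d^{-7}),\qquad\|f-\Pi f\|\le V(\pi)^{1/2}+O_p(d^{-7})\le D/2+O_p(\rho).
$$

Expanding the squared block sums shows that

$$Q(f,f)\ge\|\Pi f\|^2-d^{-9}\|f\|^2=(1-d^{-9})\|f\|^2-\|f-\Pi f\|^2.$$

Together with (9) and (12), this gives

$$
\hat Q\ge\tfrac23D^2-O_p(\rho)(D+\rho)\ge\tfrac12D^2-O_p(\rho^2).
$$

By (10), we have $D^2\le O_p(\rho^2)$ on the event $\{\mathcal T_n\le z_{1-\alpha}\}$. This proves part 2.

**(3)** This follows from parts 1 and 2, because $\rho_n\to0$. $\square$

For the lower bounds, $\mathrm{KL}$ denotes Kullback–Leibler divergence. We need two facts about centered Gaussian vectors with independent coordinates.

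**(G1)** Suppose two such laws have variance ratios $1+x_l\in[1/3,3]$. Then, under either law, the log-likelihood ratio has mean and variance $O(\sum_lx_l^2)$. This follows by direct calculation in each coordinate.

**(G2)** Let $P_x=\bigotimes_lN(0,1+x\lambda_l)$, where $0\le\lambda_l\le1$ and $\sum_l\lambda_l^2\le2$. If $x$ is random with $|x|\le a\le1/2$, then the mixture $EP_x$ satisfies

$$
\mathrm{KL}(EP_x\,\|\,P_0)\le C\{(Ex)^2+a^4\}.
$$

To see this, bound KL by the $\chi^2$ divergence and use

$$
\int\frac{dP_x}{dP_0}\frac{dP_y}{dP_0}\,dP_0=\prod_l(1-xy\lambda_l^2)^{-1/2}=1+\frac{xy}2\sum_l\lambda_l^2+O(x^2y^2). \tag{13}
$$

We now construct the alternatives, with fresh notation for the cells. Let $p,d$ be positive integers, and put

$$
\Delta=p/n,\quad t_j=j\Delta,\quad m=\lfloor n/p\rfloor,\quad\rho=(md)^{-1/3},\quad k=\lceil\rho m\rceil .
$$

Assume that

$$
(1+N\Delta)\rho d\le Cn^{-1/30}. \tag{14}
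$$

Then $k\asymp\rho m$ and $k\rho^2d\asymp1$. Let $\mathbf e:[0,\Delta)\to\mathbb R^d$ have orthonormal coordinates in $L^2$, with $|\mathbf e(t)|^2\le Cd/\Delta$.

Group the cells $[t_j,t_{j+1})$ into blocks of $k$ cells. On each full block let $\phi$ be the symmetric tent function of height one, and let $\phi=0$ afterwards. Give each block an independent uniform sign $\theta$. We suppress the block index. The filtration is generated by these signs, which are known at time zero, and by an independent Brownian motion $B$. The noise is i.i.d. $N(0,\eta^2)$ and independent of $\mathcal F$.

Fix a small $\kappa>0$. The *step model* is $X^*=\int\sigma^*dB$, where $(\sigma^*)^2$ equals one after the last full block and equals

$$
c_j=1+\kappa\rho\,\phi(t_j)(\theta-\mu_j)
$$

on cell $j$ of a full block. Here, recursively,

$$
\mu_j=E[\theta\,|\,S_i,\ i<j],\qquad S_j=\int_{t_j}^{t_{j+1}}\mathbf e(t-t_j)\,dX_t^*=\sqrt{c_j}\,G_j .
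$$

The vector $G_j$ is standard Gaussian and independent of $\mathcal F_{t_j}$. By construction,

$$
E[c_j\,|\,S_i,\ i<j]=1. \tag{15}
$$

Let $c_j^\pm$ be the values of $c_j$ for $\theta=\pm1$. Half the log-likelihood ratio contributed by $S_j$ is

$$
\ell_j=\frac d4\log\frac{c_j^-}{c_j^+}+\frac{|S_j|^2}4\Big(\frac1{c_j^-}-\frac1{c_j^+}\Big).
$$

By Bayes' formula, $\mu_j=\tanh(\sum_{i<j}\ell_i)$, where the sum runs over the current block. By (G1),

$$
|E[\ell_j|\mathcal F_{t_j}]|+E[\ell_j^2|\mathcal F_{t_j}]\le C\kappa^2\rho^2d,\qquad\text{and hence}\qquad E\mu_j^2\le C\kappa^2 . \tag{16}
$$

The volatility of the step model jumps at fixed times, so it violates Assumption 2. The next lemma repairs this.

**Lemma 3.** *For small fixed $\kappa$ and large $n$, there is a model $P^1\in\mathcal P_n$ with continuous $X$ and $c$ and with the same noise as the step model, such that:*

1. *the total variation distance between the laws of $(Z_0,\dots,Z_n)$ under $P^1$ and under the step model tends to zero;*
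2. *$P^1(D<\kappa\rho/4)\le C\kappa^2+o(1)$.*

**Proof.** Let $\mu_j'=\tanh(\sum_{i\le j}\ell_i)$ be the filter updated with $S_j$. On cell $j$, define

$$
\mu(t)=E[\mu_j'|\mathcal F_t]-\frac{t_{j+1}-t}\Delta E[\mu_j'-\mu_j|\mathcal F_{t_j}],\qquad c_t=1+\kappa\rho\,\phi(t)(\theta-\mu(t)).
$$

After the last full block, put $\mu=0$ and $c=1$. The process $\mu$ runs continuously from $\mu_j$ to $\mu_j'$, and $|\mu|\le3$. Since $\phi$ vanishes at the ends of blocks, $c$ is continuous. Also $c_{t_j}=c_j$ and $1/2\le c\le3/2$.

By Taylor's formula and (16), the drift of $\mu$ is bounded by $C\kappa^2\rho^2d/\Delta\le C\kappa^2/\rho$. Since $|\phi'|\le C/\rho$, the drift of $c$ is bounded by $C\kappa\le1$.

As a function of $G_j$, the variable $\mu_j'$ is smooth, with gradient bounded by $C\rho|G_j|$. By the Clark–Ocone formula, the diffusion coefficient of $\mu$ is $\mathbf e(t-t_j)\cdot E[\nabla\mu_j'|\mathcal F_t]$. As $d/\Delta\asymp\rho^{-3}$, the diffusion coefficient of $c$ is bounded by

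$$
\Gamma_t=C\rho^{1/2}E[\,|G_j|\,|\mathcal F_t].
$$

By Doob's inequality, the supremum of $\Gamma$ over a cell has $L^r$ norm at most $C_r(\rho d)^{1/2}$, for every $r\ge2$. With $\sigma=\sqrt c$, the BDG inequality then gives

$$\|\sigma_t-\sigma_t^*\|_r\le C_r(\rho d\Delta)^{1/2}.$$

We keep the price close to $X^*$ by means of a small drift. Let

$$
dU_t=-NU_t\,dt+(\sigma_t-\sigma_t^*)\,dB_t,\qquad U_0=0,\qquad X=X^*+U.
$$

Then $dX_t=-NU_t\,dt+\sigma_t\,dB_t$. Apply the BDG inequality to the martingale $\exp(Nt)U_t$. It shows that the supremum of $|U|$ over any interval of length $1/N$ has $L^r$ norm at most $C_r(\rho d\Delta/N)^{1/2}$.

Given $\mathcal F$, the noisy observations of $X$ and of $X^*$ differ by a shift of the mean. By convexity, the divergence between their laws is at most

$$
\frac1{2\eta^2}\sum_iEU_{i/n}^2\le CN\Delta\rho d\to0 .
$$

By (14) and a union bound with $r$ large, the probability that $\Gamma$ or $N|U|$ ever exceeds one tends to zero. At the first time this happens, freeze $c$ and set the price drift to zero from then on. The resulting model $P^1$ belongs to $\mathcal P_n$ and satisfies part 1.

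For part 2 it suffices to consider the unstopped process. We have $\int\phi^2\to1/3$, and $\int\phi\theta\to0$ in probability. By (16), $E\int\mu(t)^2dt\le C\kappa^2$. Finally,

$$
\frac D{\kappa\rho}\ge\Big(\int\phi^2-\Big(\int\phi\theta\Big)^2\Big)^{1/2}-\Big(\int\mu^2\Big)^{1/2}.
$$

Markov's inequality completes the proof. $\square$

Let $P^0$ be the null model $X=B$ with the same noise. Suppose that, for the data available to a test $\psi$, the divergence of the step model from $P^0$ is at most $C\kappa^4$. Pinsker's inequality and Lemma 3 then give, uniformly in $\psi$,

$$
\mathcal E_n(\psi,\kappa\rho/4)\ge P^0(\psi=1)+P^1(\psi=0)-P^1(D<\kappa\rho/4)\ge1-C\kappa^2-o(1). \tag{17}
$$

The test $\psi\equiv0$ has error at most one, so only the divergence bound remains to be proved.

**Proof of Theorem 2.** *Case $\eta<n^{-13/30}$.* Take $p=d=1$ and $\mathbf e=\sqrt n$. Then $\rho=n^{-1/3}=\rho_n$, and (14) holds because $N\le n$. The data are a function of $(S_j)$ and of independent noise. By the chain rule, (15) and (G2), the divergence is at most $Cm\kappa^4\rho^4=C\kappa^4\rho$. So (17) applies.

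*Case $\eta\ge n^{-13/30}$.* Take $d,q,p$ from (3). Then $m\asymp d^{14}$, $\rho\asymp d^{-5}\asymp\rho_n$ and $N\Delta\le1$. Since $d\ge n^{1/28}/2$, condition (14) holds.

Split each cell into $d$ intervals of length $q/n$, and let the coordinates of $\mathbf e$ be their normalized indicators. Then $S_j$ records the increments of $X^*$ on this finer grid. Let $\hat X$ be the linear interpolation of $X^*$ on that grid, and put

$$W_j=(Z_i-\hat X_{i/n})_{jp<i\le(j+1)p}.$$

Given $\mathcal F_{t_j}$ and the past noise, $W_j$ is independent of $S_j$ and has law $N(0,\eta^2\mathrm{Id}+c_j\Sigma)$. The matrix $\Sigma$ is block diagonal. It has $d$ Brownian bridge covariance blocks of size $q$, with entries at most $q/n$. Since $p\le\eta\sqrt n$,

$$
\operatorname{tr}(\Sigma^2)/\eta^4\le dq^4/(n^2\eta^4)\le d^{-3}.
$$

Let $\tilde\ell_j$ be half the log-likelihood ratio of $W_j$ between $c_j^+$ and $c_j^-$. After diagonalizing $\Sigma$, (G1) shows that its conditional mean and variance are $O(\kappa^2\rho^2d^{-3})$.

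Put $\mathcal H_j=\sigma(S_i,W_i:i<j)$. By Bayes' formula, again with the sum over the current block,

$$
\tilde\mu_j:=E[\theta|\mathcal H_j]=\tanh\Big(\sum_{i<j}(\ell_i+\tilde\ell_i)\Big).
$$

The function $\tanh$ is 1-Lipschitz and $k\rho^2d\asymp1$. Splitting $\sum\tilde\ell_i$ into its predictable and martingale parts gives $E(\tilde\mu_j-\mu_j)^2\le C\kappa^2d^{-4}$. Since $E[c_j-1|\mathcal H_j]=\kappa\rho\,\phi(t_j)(\tilde\mu_j-\mu_j)$, we obtain

$$
E\Big[\big(E[c_j-1|\mathcal H_j]\big)^2\Big]\le C\kappa^4\rho^2d^{-4}. \tag{18}
$$

To get the sharp exponent, we reveal the finer grid only in past cells. In the current cell we use

$$
O_j=\Big((Z_i-X_{t_j}^*)_{jp<i\le(j+1)p},\ X_{t_{j+1}}^*-X_{t_j}^*\Big),
$$

which is a function of $(S_j,W_j)$. The vectors $O_j$ determine the data, apart from $Z_0$ and the variables $Z_i-X^*_{t_m}$ for $i>mp$. These are independent of the $O_j$ and have the same law under $P^0$.

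Given $\mathcal H_j$ and $\theta$, the vector $O_j$ is centered Gaussian. Subtracting the chord over the whole cell turns it into a noisy Brownian bridge and an independent increment. The bridge has covariance $c_j\Sigma_0$, where $\Sigma_0$ is a $p\times p$ matrix with entries at most $p/n$. After a fixed invertible linear map, the conditional law of $O_j$ is therefore $P_{c_j-1}$ as in (G2), with

$$
\sum_l\lambda_l^2\le1+\operatorname{tr}(\Sigma_0^2)/\eta^4\le1+p^4/(n^2\eta^4)\le2 .
$$

Under the null model, the transformed $O_j$ are independent with law $P_0$. By the chain rule, the divergence is the sum over $j$ of the expected divergences from $P_0$ of their conditional laws given $O_0,\dots,O_{j-1}$. By convexity, conditioning on the larger field $\mathcal H_j$ can only increase each term. By (G2) and (18), the total is at most

$$
Cm\kappa^4(\rho^2d^{-4}+\rho^4)\le C\kappa^4d^{14}(d^{-14}+d^{-20})\le C\kappa^4 .
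$$

Now (17) proves the theorem. $\square$

**Proof of Theorem 3.** Write $p=p_n$.

*Case $p\ge n^{11/23}$.* Use the construction above with $d=1$, and let $\mathbf e$ be the normalized step function with values proportional to $g(i/p)$. Then $|\mathbf e|^2\le C/\Delta$ and $\rho\asymp r_n$. Condition (14) holds because

$$N\Delta\rho\asymp n^{1/2}(p/n)^{4/3}\le n^{-1/30}.$$

Each $\overline Z_j$ is a fixed multiple of $S_j$ plus a noise term, and the noise is independent of $(S_j)$. By (15) and (G2), the divergence is at most $Cm\kappa^4\rho^4=C\kappa^4\rho$. So (17) applies.

*Case $p<n^{11/23}$.* Take $\rho=n^{-4/23}$, blocks of $k=\lceil\rho m\rceil$ cells, and $c_t=1+\kappa\rho\,\phi(t)\theta$, with no price drift. For small $\kappa$ this model belongs to $\mathcal P_n$, and $P(D\ge\kappa\rho/4)\to1$.

Since $g(1)=0$, different $\overline Z_j$ involve disjoint noise variables. The noise part of each has variance

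$$\sum_{i=1}^p\{g(i/p)-g((i-1)/p)\}^2\ge1/(Cp).$$

Given the signs, the $\overline Z_j$ are thus independent centered Gaussians. Their variances relative to $P^0$ are $1+\theta x_j$, where the $x_j$ are deterministic and $|x_j|\le C\kappa\rho p^2/n$. Within a block,

$$
\sum_jx_j^2\le C\kappa^2\rho^3p^3/n\le C\kappa^2\rho^{1/2}.
$$

By the identity in (13), the $\chi^2$ divergence for one block is

$$
\tfrac12\prod_j(1-x_j^2)^{-1/2}+\tfrac12\prod_j(1+x_j^2)^{-1/2}-1\le C\Big(\sum_jx_j^2\Big)^2\le C\kappa^4\rho .
$$

There are $O(1/\rho)$ independent blocks, so the Kullback–Leibler divergence is at most $C\kappa^4$. We conclude as in (17). $\square$
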